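\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\tcbset{st/.style={colback=white!95!gray,colframe=black,boxrule=0.5pt,sharp corners,breakable}}
\tcolorboxenvironment{theorem}{st}
\tcolorboxenvironment{prop}{st}
\tcolorboxenvironment{lemma}{st}
\tcolorboxenvironment{cor}{st}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ls}{\lesssim}

\title{Sharp unconditional error bounds for the Adam optimizer\\ on strongly convex stochastic optimization problems}
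\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dereich, Do \& Jentzen (2026) gave the first error bound for the Adam optimizer on strongly convex stochastic optimization problems that does not presuppose bounded iterates. We improve its rates, its constants, and its hypotheses. For mini-batch size $M$, learning rates $\gamma_n$, and second moment parameter $\beta_2$, we bound the $L^p$-error by a multiple of $(1-\beta_2)M^{-3/2}+(\gamma_n/M)^{1/2}$ plus an exponentially decaying initial term, and we prove a matching lower bound. The constant is independent of $M$ and $\beta_2$. For non-degenerate gradient noise and a given batch size it is also independent of the regularization parameter $\eps\in[0,1]$. Such uniformity was previously known for RMSprop stopped at an exit time. The gradient noise may grow like any power $r<1$ of the parameter, instead of $r<1/2$, and we show that Adam can diverge for $r=1$. The main tool is a deterministic bound for paths whose coordinates move in approximately the correct direction, at arbitrary relative speeds.
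\end{abstract}

\tableofcontents

\section{Introduction}

The Adam optimizer of Kingma \& Ba \cite{KB} is a standard method for training neural networks. Its error on strongly convex \emph{stochastic optimization problems} (SOPs) has nevertheless been estimated only recently. Building on the conditional analyses in \cite{DJ24,DDJW}, Dereich, Do \& Jentzen \cite[Theorem 1.1]{DDJ} proved that the Adam process $(\Theta_n)$ and the minimizer $\vartheta$ satisfy
\begin{equation}\label{old}
\bigl(\E|\Theta_n-\vartheta|^p\bigr)^{1/p}\le c_0M^{-1}\bigl(1-\beta_2\one_{\{M\ge c_0\}}\bigr)+c_\beta\sqrt{\gamma_n}.
\end{equation}
They assume that every sample loss $\mathbb L(\cdot,x)$ is strongly convex, that $\nabla_x\nabla_\theta\mathbb L$ grows at most like $|\theta|^r$ for some $r<1/2$, and that $\beta_1^2+q\le\beta_2$ for some $q>0$. The dependence of $c_\beta$ on $\beta=(\beta_1,\beta_2)$ is not controlled, and both constants depend on the regularization parameter $\eps$. Dereich \& Jentzen \cite{DJ26} later obtained constants uniform in $\beta_2$ and $\eps$ for RMSprop, the case $\beta_1=0$, up to the exit time from a set on which the gradients are bounded.

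In this work we treat Adam itself, without stopping. We determine the exact order of both terms in \eqref{old}, make the constants uniform, and identify $r=1$ as the critical growth exponent.

\subsection{Main result: Sharp error bounds for Adam with uniform constants}

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_p=(\E|Y|^p)^{1/p}$. Products, quotients, and roots of vectors are taken coordinatewise, with $0/0=0$ and $0^0=1$. For $0<\mu\le L$ let $\cC_d(\mu,L)$ be the set of $f\in C^1(\R^d,\R)$ such that $f-\frac\mu2|\cdot|^2$ is convex and $\nabla f$ is $L$-Lipschitz.

Let $G(\theta,x)$ be a stochastic gradient and let $X_{n,m}$, $n,m\in\N$, be the data. Adam with bias correction, batch size $M$, parameters $\beta_1,\beta_2,\eps$, and learning rates $(\gamma_n)$ is the recursion
\begin{equation}\label{adam}
\begin{gathered}
g_n=\frac1M\sum_{m=1}^MG(\Theta_{n-1},X_{n,m}),\qquad m_n=\sum_{k=1}^nw_{n,k}g_k,\qquad v_n=\sum_{k=1}^n\omega_{n,k}g_k^2,\\
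w_{n,k}=\frac{(1-\beta_1)\beta_1^{n-k}}{1-\beta_1^n},\qquad \omega_{n,k}=\frac{(1-\beta_2)\beta_2^{n-k}}{1-\beta_2^n},\qquad
\Theta_n=\Theta_{n-1}-\gamma_n\frac{m_n}{\eps+\sqrt{v_n}}.
\end{gathered}
\end{equation}
We put $t_n=\gamma_1+\dots+\gamma_n$.

\begin{theorem}\label{main}
For all $d\in\N$ and $0<\mu\le L$ there exists $\delta>0$ with the following property. Let $f\in\cC_d(\mu,L)$ have minimizer $\vartheta$, let $\sigma\ge0$, let $X_{n,m}$, $n,m\in\N$, be i.i.d.\ with values in a measurable space $U$, and let $G\colon\R^d\times U\to\R^d$ be measurable. Assume for all $\theta,\theta'\in\R^d$, $x\in U$ that $\E G(\theta,X_{1,1})=\nabla f(\theta)$,
\begin{equation}\label{hyp}
|G(\theta,x)-G(\theta',x)|\le L|\theta-\theta'|,\qquad\text{and}\qquad |G(\theta,x)-\nabla f(\theta)|\le\sigma+\delta|\theta-\vartheta|.
\end{equation}
Let $q\in(0,1/2]$ and let $(\nu_n)_{n\in\N}\subseteq[0,\infty)$ converge to zero. Then there exist $a,\eta>0$ and $(c_p)_{p>0}\subseteq(0,\infty)$ such that the following holds.

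Let $M\in\N$, $\beta_1\in[0,1-q]$, $\beta_2\in[0,1)$, $\eps\in[0,1/q]$, let $\Theta_0$ be independent of the data with $|\Theta_0-\vartheta|\le1/q$, and let $(\gamma_n)_{n\in\N}\subseteq(0,\infty)$ be non-increasing with
\begin{equation}\label{steps}
\gamma_n+\gamma_n^{-2}(\gamma_n-\gamma_{n+1})\le\eta+\nu_n\qquad(n\in\N).
\end{equation}
Assume one of the following two conditions:
\begin{enumerate}
\item[{\rm(A)}] $\eps\ge q$;
\item[{\rm(B)}] $\beta_1^2+q\le\beta_2$, and $\P\bigl(|\frac1M\sum_{m=1}^MG_i(\theta,X_{1,m})|\ge q\bigr)\ge q$ for all $\theta\in\R^d$, $i\le d$.
\end{enumerate}
Then the process \eqref{adam} satisfies, for all $p>0$ and $n\in\N$,
\begin{equation}\label{new}
\|\Theta_n-\vartheta\|_p\le c_p\Bigl(\frac{1-\beta_2}{M^{3/2}}+\sqrt{\frac{\gamma_n}{M}}+e^{-at_n}\Bigr).
\end{equation}
\end{theorem}

Every learning rate sequence admitted in \cite{DDJ} satisfies \eqref{steps}, with $\nu_n$ equal to the left-hand side. For such a sequence $e^{-at_n}=O(\gamma_n)$. The choice $\nu_n=0$ covers all small constant learning rates. Theorem~\ref{main} contains \cite[Theorem 1.1]{DDJ} (see Corollary~\ref{cor:smooth}) and improves it in four ways.
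\begin{enumerate}
\item \emph{Rates.} Both terms in \eqref{old} gain a factor $M^{-1/2}$, and the factor $1-\beta_2$ is present for every batch size, including $M=1$. Theorem~\ref{lower} gives a matching lower bound.
\item \emph{Constants.} One constant serves all admissible $(\beta_1,\beta_2)$. Under (B) it also serves all $\eps\in[0,1]$.
\item \emph{Noise.} Condition \eqref{hyp} allows every sublinear growth of the noise, whereas Adam can diverge under linear growth (Theorem~\ref{diverge}). The sample losses need not be convex, and no regularity in $x$ is needed.
\item \emph{Parameters.} Under (A) there is no relation between $\beta_1$ and $\beta_2$. No power of the learning rates has to be summable.
\end{enumerate}

There are two limitations. First, (B) forces $M\le\sigma^2q^{-3}$. Thus \eqref{new} is uniform in $M$ for fixed $\eps>0$ and uniform in $\eps$ for fixed $M$, but we make no claim about the joint limit $\eps\to0$, $M\to\infty$. Second, the constants from our proof, including $1/\delta$, grow very rapidly with $d$.

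\subsection{Convergence rates for example problems}

Consider regularized logistic regression with bounded data, $\mathbb L(\theta,x)=\log(1+e^{-\langle\theta,x\rangle})+\frac\mu2|\theta|^2$. The gradient noise is bounded, so Theorem~\ref{main} applies with $G=\nabla_\theta\mathbb L$. For $d\ge2$ this loss violates the growth hypothesis of \cite{DDJ}, because for $x\ne0$ its mixed derivative grows linearly along $\theta\perp x$.

The examples in \cite{DDJ} are the losses $|A_0\theta-f_0(x)|^2+\sum_i(|A_i\theta|^2+\mu_i)^{r_i}f_i(x)$ with $r_i\in[1/2,3/4)$. Here $A_0$ is invertible, $\mu_i>0$, the $f_i$ are bounded, and $f_i\ge0$ for $i\ge1$. The gradient noise is $O(1+\sum_i|\theta|^{2r_i-1})$, so Theorem~\ref{main} covers all $r_i\in[1/2,1)$.

Finally, let $G(\theta,x)=\nabla f(\theta)+x$, where $X_{1,1}$ is bounded and centered and has no constant coordinate. Then for each $M$ the probability bound in (B) holds once $q$ is small.

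\subsection{Literature review}

The closest works are \cite{DDJ,DDJW,DJ24,DJ26}. The estimate \eqref{old} was first proved in \cite{DDJW}, for a strongly convex objective and under the assumption that the iterates stay bounded. That paper also shows that a bias term cannot be omitted, and it reports simulations suggesting the order $(1-\beta_2)M^{-1}$. Our results confirm the exponent of $1-\beta_2$. They also show that for fixed $\eps>0$ the exponent of $M$ is $3/2$.

The RMSprop theorem \cite[Theorem 1.1]{DJ26} bounds the expected stopped objective by an exponential term plus $C_0\gamma_n+C_1(1-\beta_2)^2$, uniformly in $\eps\in[0,1]$, under a non-degeneracy condition similar to the one in (B). Case (B) of Theorem~\ref{main} adds momentum, removes the stopping, and covers all moments. On the other hand, \cite{DJ26} has explicit constants, allows larger learning rates, and needs its hypotheses only locally, with a Polyak--\L ojasiewicz inequality in place of strong convexity. We do not recover these features. For bounds on averaged gradient norms in non-convex problems we refer to \cite{Def,Zhang}, and for non-convergence and divergence examples to \cite{Reddi,Zhang}.

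Several of our arguments have precedents. Proposition~\ref{path} is inspired by the perceptron cycling theorem \cite{BL} and by Meshulam's theorem on products of projections \cite{Mesh}, which also obtain boundedness by induction on the dimension; see \cite{BT,Harks} for recent extensions. We are not aware of the version for strongly convex functions proved here. Comparing the preconditioner with a predictable one is a standard device (see, e.g., \cite{Def}), as is subtracting accumulated noise from the iterates \cite{KY}. The leave-one-out Taylor expansion in Lemma~\ref{bias} appears in \cite{DJ24}, which also derives a large-batch approximation of the Adam vector field. Lemma~\ref{odd} is an application of Stein's method \cite{Stein}. Theorem~\ref{diverge} uses the mechanism of \cite{Reddi}, in which normalization suppresses rare large gradients.

\subsection{Structure of this article}

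Section~\ref{s2} contains the a priori bounds. Section~\ref{s3} turns them into error estimates and proves Theorem~\ref{main}. Section~\ref{s4} shows that the rates and the growth exponent are optimal.

\section{A priori bounds for Adam for strongly convex SOPs}\label{s2}

We first prove a deterministic estimate that does not involve the preconditioner (Proposition~\ref{path}). We then apply it to Adam in Theorem~\ref{apriori}, the main result of this section. Throughout we use that every $f\in\cC_d(\mu,L)$ with minimizer $0$ and $f(0)=0$ satisfies
\begin{equation}\label{sc}
\tfrac\mu2|\theta|^2\le f(\theta)\le\tfrac L2|\theta|^2,\qquad 2\mu f(\theta)\le|\nabla f(\theta)|^2\le2Lf(\theta).
\end{equation}

\subsection{A priori bounds for approximate coordinatewise descent}

\begin{definition}
Let $s>0$. A sequence $y_0,\dots,y_n\in\R^d$ is an \emph{$s$-path} for $f$ if, for all $1\le l\le n$ and $i\le d$, we have $|y_l-y_{l-1}|\le s$ and
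\[
|\partial_if(y_{l-1})|>s\quad\Longrightarrow\quad(y_{l,i}-y_{l-1,i})\,\partial_if(y_{l-1})\le0 .
\]
\end{definition}

If each partial derivative along an $s$-path is changed by at most $s'$, the sequence is an $(s+s')$-path for the new function.

\begin{prop}\label{path}
There exists $K=K(d,\mu,L)\ge1$ such that every $s$-path for every $f\in\cC_d(\mu,L)$ satisfies
\[
f(y_n)+K^{-1}|y_n-y_0|^2\le f(y_0)+Ks^2 .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{path}]
We use induction on $d$, the case $d=0$ being trivial. Let $K$ be the constant for dimension $d-1$, and put $\Lambda=3K(2KL^2+L+1)$. Call $[k,l]$ a \emph{block} if $|y_j-y_k|<2Ks$ for $k\le j<l$. Then $y_k,\dots,y_l$ lie in the closed ball $B$ of radius $3Ks$ around $y_k$. We distinguish two kinds of blocks.

Suppose first that $\max_i|\partial_if(y_k)|<\Lambda s$. Then \eqref{sc} gives
\begin{equation}\label{block1}
f(y_l)\le\min f+K's^2\le f(y_0)+K's^2,\qquad K'=(\sqrt d\Lambda+3KL)^2/(2\mu).
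\end{equation}

Suppose next that $|\partial_if(y_k)|\ge\Lambda s$ for some $i$, say $i=d$. On $B$ the derivative $\partial_df$ has constant sign and modulus at least $3K(2KL^2+1)s>s$. Hence the last coordinate moves monotonically, against this sign, during the block. Write $y_j=(y_j',y_{j,d})$ and $\Delta=|y_{l,d}-y_{k,d}|\le3Ks$. Integrating $\partial_df$ along a segment in $B$ gives
\[
f(y_l)\le f(y_l',y_{k,d})-(2KL^2+1)\Delta^2 .
\]
By monotonicity, $|y_{j,d}-y_{k,d}|\le\Delta$ for $k\le j\le l$. So $y_k',\dots,y_l'$ is an $(s+L\Delta)$-path for $f(\cdot,y_{k,d})\in\cC_{d-1}(\mu,L)$, and the induction hypothesis yields
\[
f(y_l',y_{k,d})+K^{-1}|y_l'-y_k'|^2\le f(y_k)+2Ks^2+2KL^2\Delta^2 .
\]
Adding the last two inequalities, we obtain
\begin{equation}\label{block2}
f(y_l)+K^{-1}|y_l-y_k|^2\le f(y_k)+2Ks^2 .
\end{equation}
In particular, $f(y_l)\le f(y_k)$ if $|y_l-y_k|\ge2Ks$.

Now let $k_0=0$ and let $k_{j+1}$ be the first $l>k_j$ with $|y_l-y_{k_j}|\ge2Ks$, as long as there is one. By \eqref{block1}, \eqref{block2}, and induction on $j$ we have $f(y_{k_j})\le f(y_0)+K's^2$. Applying \eqref{block1} or \eqref{block2} to the remaining block gives
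\begin{equation}\label{weak}
f(y_n)\le f(y_0)+K''s^2,\qquad K''=K'+2K .
\end{equation}

This holds for all functions in $\cC_d(\mu,L)$ and all $s>0$. Put $z=(y_n-y_0)/(4K'')$. Our sequence is an $(s+|z|)$-path for $f+\langle z,\cdot\rangle\in\cC_d(\mu,L)$, so \eqref{weak} gives
\[
f(y_n)-f(y_0)+\frac{|y_n-y_0|^2}{4K''}\le K''(s+|z|)^2\le2K''s^2+\frac{|y_n-y_0|^2}{8K''}.
\]
This is the assertion in dimension $d$, with constant $8K''$.
\end{proof}

\begin{cor}\label{contract}
There exist $K_1,K_2\ge1$, depending only on $d,\mu,L$, with the following property. Let $f\in\cC_d(\mu,L)$ have minimizer $0$ and let $s>0$. For $1\le l\le n$ let $y_l=y_{l-1}-h_lz_l$, where $h_l\in[0,\infty)^d$, $|z_l-\nabla f(y_{l-1})|\le s$, and $|y_l-y_{l-1}|\le s$.
\begin{enumerate}
\item We have $|y_n|\le K_1(|y_0|+s)$.
\item Suppose that $|y_0|\le2K_1s$ and that $\min_ih_{l,i}\ge\tau_l$ for numbers $\tau_l\in[0,1]$ with $\sum_{l=1}^n\tau_l\ge K_2$. Then $|y_n|\le K_1s$.
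\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{contract}]
The sequence is an $s$-path. Proposition~\ref{path} and \eqref{sc} give $|y_n|\le K_0(|y_j|+s)$ for all $j\le n$, where $K_0^2=\max\{L,2K\}/\mu$. Put
\[
K_1=K_0\bigl(1+\sqrt d\,(2+2KL)/\mu\bigr),\qquad K_2=(2K+1)(LK_1^2+1).
\]
Then (i) holds. Since $\mu|y|\le|\nabla f(y)|$, (ii) holds as soon as some $j$ satisfies $\max_i|\partial_if(y_j)|<(2+2KL)s$.

Suppose there is no such $j$. Given $j$, choose $i$ with $|\partial_if(y_j)|\ge(2+2KL)s$. As long as $|y_{l-1}-y_j|<2Ks$, the number $z_{l,i}$ has a fixed sign and modulus at least $s$. Hence, if $\sum_{l>j}\tau_l\ge2K$, there is $l>j$ with $|y_l-y_j|\ge2Ks$ and $\tau_{j+1}+\dots+\tau_l\le2K+1$. Proposition~\ref{path} then gives $f(y_l)\le f(y_j)-3Ks^2$. By the choice of $K_2$ we can repeat this more than $LK_1^2$ times, starting from $j=0$. This contradicts $f(y_0)-\min f\le2LK_1^2s^2$.
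\end{proof}

\subsection{Uniform a priori bounds for Adam}

From here to the end of the proof of Theorem~\ref{main} we work in its setting, with
\[
\delta=1/(4K_1).
\]
We may assume $\vartheta=0$ and $f(0)=0$. If both (A) and (B) hold, we use (A). The notation $x\ls y$ means $x\le Cy$. Constants may depend on the SOP, on $q$ and $(\nu_n)$, and on a moment exponent $p$. They never depend on $M$, $\beta_1$, $\beta_2$, $\eps$, $(\gamma_n)$, $\Theta_0$, or time indices.

Let $\cF_n$ be generated by $\Theta_0$ and the $X_{k,m}$ with $k\le n$. Put
\[
\alpha=1-q,\qquad b=1-\beta_2,\qquad b_n=\omega_{n,n},\qquad \xi_n=g_n-\nabla f(\Theta_{n-1}),\qquad u_n=\frac{m_n}{\eps+\sqrt{v_n}} .
\]
The weights $w_{n,\cdot}$ and $\omega_{n,\cdot}$ each sum to one, and they satisfy $w_{n,k}\le\beta_1^{n-k}\le\alpha^{n-k}$ and $\omega_{n,k}\le b_n$. The sequence $b_n=(\sum_{j=0}^{n-1}\beta_2^j)^{-1}$ is non-increasing. With $v_0=0$ we have
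\begin{equation}\label{basic}
\max\{b,1/n\}\le b_n\le b+1/n,\qquad v_n-v_{n-1}=b_n(g_n^2-v_{n-1}),\qquad|g_n|\le\sigma+L|\Theta_{n-1}|.
\end{equation}
We will always have $\eta\le1/4$, so that $\gamma_1\le1+\nu_1$. If $\max\{\eta,\nu_n\}\le\eta'\le1/4$, then \eqref{steps} gives
\begin{equation}\label{slow}
\gamma_n\le2\eta',\qquad\gamma_n\le2\gamma_{n+1},\qquad \gamma_{n+1}^{-1}-\gamma_n^{-1}\le4\eta'.
\end{equation}

\begin{lemma}\label{lemB}
Under {\rm(B)} we have $M\le\sigma^2q^{-3}$ and, for all $n$,
\[
|u_n|\le\sqrt{d/(qb_n)},\qquad \P\bigl(\min\nolimits_iv_{n,i}<q^4\bigr)\le d\,e^{-q^2/(8b_n)} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemB}]
At $\theta=0$ each coordinate of the mini-batch gradient has second moment between $q^3$ and $\sigma^2/M$. Next, the Cauchy--Schwarz inequality gives
\[
m_{n,i}^2\le v_{n,i}\sum_kw_{n,k}^2/\omega_{n,k}\le v_{n,i}\,b_n^{-1}\sum_{j\ge0}(\beta_1^2/\beta_2)^j\le v_{n,i}/(qb_n).
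\]
Finally, $I_k=\one_{\{|g_{k,i}|\ge q\}}$ satisfies $\E[I_k|\cF_{k-1}]\ge q$, while $v_{n,i}<q^4$ implies $\sum_k\omega_{n,k}I_k<q/2$. Since $\sum_k\omega_{n,k}^2\le b_n$, the Azuma--Hoeffding inequality gives the last claim.
\end{proof}

\begin{theorem}\label{apriori}
There exist constants $\eta_*\in(0,1/4]$ and $R,v^*\ge1$, independent of $p$, such that the following holds whenever $\eta\le\eta_*$.
\begin{enumerate}
\item Under {\rm(A)} we have $|\Theta_n|\le R$ and $\max_iv_{n,i}\le v^*$ for all $n$ and every realization of the data.
\item Under {\rm(B)} we have, for all $n\in\N$ and $p\ge1$,
\[
\|\Theta_n\|_p\ls1,\qquad \P(|\Theta_n|>R)+\P(\max\nolimits_iv_{n,i}>v^*)\ls b_n^p .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{apriori}]
We apply Corollary~\ref{contract} with $z_l=m_l$ and $h_l=\gamma_l/(\eps+\sqrt{v_l})$. If a denominator vanishes, so does the corresponding coordinate of $m_l$, and we put $h_{l,i}=1$. By \eqref{hyp},
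\begin{equation}\label{track}
|m_l-\nabla f(\Theta_{l-1})|\le\sum_{k=1}^lw_{l,k}\bigl(\sigma+\delta|\Theta_{k-1}|+L|\Theta_{l-1}-\Theta_{k-1}|\bigr).
\end{equation}
The smallness conditions on $\eta_*$ below involve only $d,\mu,L,\sigma,q$. Given $\eta_*$, choose $N_0\in\N$ with $\nu_n\le\eta_*$ for $n\ge N_0$.

\emph{Step 1: a pathwise bound.} Let $R_n=\max_{k\le n}|\Theta_k|$ and $S_n=\max_{k\le n}|\Theta_k-\Theta_{k-1}|$. By \eqref{track} and $\sum_jj\alpha^j\le q^{-2}$, Corollary~\ref{contract}(i) applies up to time $n$ with $s=1+\sigma+\delta R_n+(1+Lq^{-2})S_n$. Since $K_1\delta=1/4$, it gives
\begin{equation}\label{RS}
R_n\le C_1(1+S_n),\qquad C_1=C_1(d,\mu,L,\sigma,q).
\end{equation}
Under (B), call a time $k$ \emph{exceptional} if $k>N_0$, $\gamma_k^2>b_k$, and $\min_iv_{k,i}<q^4$. Under (A) no time is called exceptional. By Lemma~\ref{lemB} and \eqref{slow}, every non-exceptional $k>N_0$ satisfies
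\begin{equation}\label{incr}
|\Theta_k-\Theta_{k-1}|\le\sqrt{d/q}+2\eta_*q^{-2}|m_k| .
\end{equation}
The first $N_0$ increments are bounded by a constant. Under (A) this follows inductively from $|u_k|\le(\sigma+LR_{k-1})/q$, and under (B) from Lemma~\ref{lemB}. The same lemma bounds an exceptional increment by $\gamma_1\sqrt{d/(qb_k)}$.

We have $|m_k|\le\sigma+LR_n$ for $k\le n$. If $4\eta_*q^{-2}LC_1\le1$, then \eqref{RS} therefore yields
\begin{equation}\label{Rn}
R_n\le C_2\,b_{k_*}^{-1/2},
\end{equation}
where $C_2\ge1/q$ is a constant and $k_*$ is the last exceptional time up to $n$ (put $k_*=1$ if there is none). Under (A) this reads $R_n\le C_2$.

\emph{Step 2: return after an exceptional time.} We claim that there are constants $R_*\ge1$ and $C_3$ such that, if $k_*$ is exceptional and $V\ge2$, then
\begin{equation}\label{return}
R_n\le V\ \text{ and }\ t_n-t_{k_*}\ge C_3V^{3/2}\quad\Longrightarrow\quad|\Theta_n|\le R_* .
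\end{equation}
Let $h\ls\log V$ be the least positive integer with $\alpha^h/q\le1/V$. The weights $w_{l,k}$ with $l-k\ge h$ then sum to at most $1/V$.

Suppose that $j\ge k_*$, $r\ge R_*$, and $|\Theta_l|\le r$ for $j\le l\le n$. For $j+h\le l\le n$ we get $|m_l|\le\sigma+L(r+1)$. By \eqref{incr} the increments at these times are at most
\[
S=\sqrt{d/q}+2\eta_*q^{-2}\bigl(\sigma+L(r+1)\bigr).
\]
For $j+2h\le l\le n$ the right-hand side of \eqref{track} is thus at most $\sigma+\delta(r+1)+Lq^{-2}S+2L$. Since $\delta=1/(4K_1)$, both this number and $S$ are at most $s=r/(2K_1)$ if $\eta_*$ is small and $R_*$ is large.

Moreover, $\eps+\sqrt{v_{l,i}}\le V':=q^{-1}+\sigma+LV$. Corollary~\ref{contract}(ii), started at time $j+2h$ with $\tau_l=\gamma_l/V'$, gives $|\Theta_l|\le r/2$ for all $l\le n$ with $t_l-t_{j+2h}\ge K_2V'$. So the bound $r$ is halved while $t$ increases by at most $2h+K_2V'+1\ls V$. Starting from $(j,r)=(k_*,V)$, at most $1+\log_2V$ halvings are needed to reach $R_*$. This proves \eqref{return}.

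\emph{Step 3: the probability of being far away.} Put $R=\max\{C_2,R_*\}$ and assume (B). Fix $p$ and $n$, and let $\ell=1/b_n\le n$. To prove $\P(|\Theta_n|>R)\ls\ell^{-p}$ we may assume that $\ell$ exceeds a large constant depending on $p$. Let
\[
k_0=\lceil16q^{-2}(p+2)\log\ell\rceil\le\ell,\qquad J=\{k:\ k_0<k\le n,\ \gamma_k^2>b_k,\ t_n-t_k\le\ell\}.
\]
Every $k\in J$ satisfies $\gamma_k>\ell^{-1/2}$, so $|J|\le\ell^{3/2}+1$. It also satisfies $b_k\le2/k_0$, by \eqref{basic}. Lemma~\ref{lemB} shows that $J$ contains an exceptional time with probability at most $2d\ell^{-p}$.

Outside this event one of three cases occurs, and each gives $|\Theta_n|\le R$.
\begin{itemize}
\item There is no exceptional time up to $n$. Then \eqref{Rn} applies.
\item We have $t_n-t_{k_*}>\ell$. Then \eqref{return} applies with $V=C_2\sqrt\ell$, by \eqref{Rn} and because $V^{3/2}\ls\ell^{3/4}$.
\item The time $k_*$ is exceptional and $k_*\le k_0$. Then $\gamma_{k_*}^{-1}<\sqrt{k_*}$, so \eqref{slow} gives $\gamma_l\ge1/l$ for $l\ge k_*$. Hence $t_n-t_{k_*}\ge\log\frac{n+1}{k_0+1}\ge\frac12\log\ell$. Now \eqref{return} applies with $V=C_2\sqrt{k_0}$, by \eqref{Rn} and because $V^{3/2}\ls(\log\ell)^{3/4}$.
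\end{itemize}
Thus $\P(|\Theta_n|>R)\ls b_n^p$. Together with $|\Theta_n|\le Rb_n^{-1/2}$ this gives $\|\Theta_n\|_p\ls1$.

\emph{Step 4: the second moments.} Let $Y_k=|\Theta_{k-1}|^2\one_{\{|\Theta_{k-1}|>R\}}$. By \eqref{basic},
\[
v_{n,i}\le2\sigma^2+2L^2R^2+2L^2\sum\nolimits_k\omega_{n,k}Y_k .
\]
Under (A) the sum vanishes. Under (B) we have $Y_1=0$, and Step 3 gives $\|Y_k\|_p\ls b_{k-1}^2\ls b^2+k^{-2}$ for $k\ge2$. So the sum has $L^p$-norm $\ls b_n$. With $v^*=1+2\sigma^2+2L^2(R^2+1)$, Markov's inequality finishes the proof.
\end{proof}

\section{Convergence rates for Adam for strongly convex SOPs}\label{s3}

In this section we show that any error bound for Adam implies a better one (Proposition~\ref{boot}). Three such improvements lead from Theorem~\ref{apriori} to Theorem~\ref{main}. We assume $p\ge2$ throughout. We use the following consequence of Burkholder's inequality \cite{Burk}: martingale differences $D_l$ in $\R^d$ satisfy
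\begin{equation}\label{burk}
\Bigl\|\sum\nolimits_lD_l\Bigr\|_p\ls\Bigl(\sum\nolimits_l\|D_l\|_p^2\Bigr)^{1/2}.
\end{equation}
Together with \eqref{hyp} and Theorem~\ref{apriori} it gives $\|\xi_n\|_p\ls M^{-1/2}$.

\subsection{Preliminary estimates for the preconditioner and the learning rates}

Put $P_n=1/(\eps+\sqrt{\tilde v_n})$ and $e_n=u_n-P_nm_n$. Here $\tilde v_n=v_n$ under (A), and under (B) $\tilde v_n$ is the coordinatewise projection of $v_n$ onto $[q^4,v^*]$. With $\lambda=1/(q^{-1}+\sqrt{v^*})$ we have
\begin{equation}\label{P}
\lambda\le P_{n,i}\le q^{-2},\qquad e_n=0\ \text{ under (A)},\qquad\|e_n\|_p\ls b_n\ \text{ under (B)}.
\end{equation}
Indeed, under (B) we have $|e_n|\ls(b_n^{-1/2}+|m_n|)\one_{\{\tilde v_n\ne v_n\}}$. By Lemma~\ref{lemB} and Theorem~\ref{apriori}, the event $\{\tilde v_n\ne v_n\}$ has probability $\ls b_n^{p'}$ for every $p'$.

We now fix the constants of Theorem~\ref{main}:
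\begin{equation}\label{choice}
a=\min\Bigl\{1,\frac{\mu\lambda}8\Bigr\},\qquad\eta=\min\Bigl\{\eta_*,\ \frac1{16},\ \frac q4,\ \frac a4,\ \frac{q^2}{2L},\ \frac{aq^7\mu^{1/2}}{12L^{5/2}}\Bigr\}.
\end{equation}
Choose $N\in\N$ with $\nu_n\le\eta$ for $n\ge N$. By \eqref{slow},
\begin{equation}\label{slow2}
\gamma_n\le2\eta\quad\text{and}\quad\gamma_{n-1}\le(1+8\eta\gamma_n)\gamma_n\qquad(n>N).
\end{equation}
With $\gamma_0=\gamma_1$ and $\chi\in(0,4]$, define the non-increasing sequences
\[
\kappa_n=e^{-at_n}+\sqrt{\gamma_n},\qquad\rho_n^\chi=e^{-at_n}+\sqrt{\gamma_n/M}+\chi .
\]
Implied constants do not depend on $\chi$.

\begin{lemma}\label{seq}
\begin{enumerate}
\item Let $(z_n)$ be $(\kappa_n)$ or $(\rho_n^\chi)$. Then $1\ls z_k$ for $k\le N$, $z_k\le e^{a(t_n-t_k)}z_n$ for $N\le k\le n$, and $\sum_{k=1}^n(n-k+1)\alpha^{n-k}z_{k-1}\ls z_n$.
\item We have $1/n\ls\kappa_n^2$ and $b_n\sum_{k=1}^n\omega_{n,k}\kappa_{k-1}^2\ls\kappa_n^2$.
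\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{seq}]
The first claim in (i) follows from $t_N\ls1$, and the second from \eqref{slow2} and $4\eta\le a$. As $z_0\ls1$, they imply
\begin{equation}\label{comp}
z_k\ls e^{a(t_n-t_k)}z_n\ls e^{q(n-k)/2}z_n\qquad(0\le k\le n).
\end{equation}
Since $\alpha\le e^{-q}$, the third claim follows.

In (ii) we may assume $n>N$. Let $h=\lceil1/\gamma_n\rceil\le2/\gamma_n$. For $\max\{N,n-h\}\le k\le n$, \eqref{slow} gives $\gamma_k^{-1}\ge\gamma_n^{-1}-4\eta h\ge(2\gamma_n)^{-1}$. For $\max\{0,n-h\}\le k\le n$ we thus have $t_n-t_k\le t_N+4$, and hence $\kappa_k\ls\kappa_n$ by \eqref{comp}.

If $n\le h$, then $1\le\kappa_0\ls\kappa_n$ and (ii) is clear. If $n>h$, then $1/n\le\gamma_n$. The terms with $k>n-h$ contribute $\ls\kappa_n^2$, and the others contribute $\ls b_n\sum_{k\le n-h}\omega_{n,k}\le b_n\beta_2^h\le1/h\le\gamma_n$.
\end{proof}

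\subsection{Estimates for the bias of Adam}

The Adam update is an odd function of the gradients, and a mini-batch average is nearly symmetric. The next lemma turns this into a factor $M^{-1/2}$.

\begin{lemma}\label{odd}
Let $\zeta$ be the average of $M$ i.i.d.\ bounded centered real random variables $Y_1,\dots,Y_M$. Let $m\in\{1,2,4\}$, and let $\varphi\in C^1(\R)$ be odd with $|\varphi'(x)|\le|x|^m$. Then $|\E\varphi(\zeta)|\le CM^{-1-m/2}$, where $C$ depends only on the law of $Y_1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{odd}]
The case $Y_1=0$ is trivial. By scaling it then suffices to assume $\E Y_1^2=1$ and to show $\E\varphi(S)=O(M^{-1/2})$ for $S=\sqrt M\zeta$.

The function $\psi(y)=e^{y^2/2}\int_y^\infty\varphi(u)e^{-u^2/2}\,du$ is even and satisfies $\varphi(y)=y\psi(y)-\psi'(y)$. For $y\ge0$ we have $|\psi(y)|\le\int_0^\infty|\varphi(y+u)|e^{-u^2/2}\,du\le C(1+y^5)$. The differential equation then gives $|\psi''(y)|\le C(1+|y|^7)$.

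The variable $S'=S-Y_1/\sqrt M$ is independent of $Y_1$, and its moments are bounded uniformly in $M$. Taylor's formula gives
\[
\E[S\psi(S)]=\sqrt M\,\E\bigl[Y_1\psi(S'+Y_1/\sqrt M)\bigr]=\E\psi'(S')+O(M^{-1/2})=\E\psi'(S)+O(M^{-1/2}).\qedhere
\]
\end{proof}

We compare Adam with the quantities obtained by evaluating all gradients at the minimizer:
\[
\zeta_k=\frac1M\sum_{m=1}^MG(0,X_{k,m}),\qquad\bar v_n=\sum_{k=1}^n\omega_{n,k}\zeta_k^2,\qquad\bar P_n=\frac1{\eps+\sqrt{\bar v_n}} .
\]

\begin{lemma}\label{bias}
Assume {\rm(A)}. Let $1\le k\le n$, $j=n-k$, and $x_l=\|\Theta_l\|_{3p}$. Then
\begin{enumerate}
\item $\bigl\|\E[\bar P_n\zeta_k|\cF_{k-1}]\bigr\|_p\ls b_nM^{-3/2}$,
\item $\displaystyle\bigl\|\E[P_n\xi_k-\bar P_n\zeta_k|\cF_{k-1}]\bigr\|_p\ls\sqrt{\frac{(j+1)b_n}M}\Bigl[\Bigl(\sum_{l=1}^n\omega_{n,l}x_{l-1}^2\Bigr)^{1/2}+\max_{k\le l\le n}x_{l-1}\Bigr]$, and
\item if $\E[G_i(0,X_{1,1})^3]>0$, then $\E[\bar P_{n,i}\zeta_{k,i}]\le(-c\,\omega_{n,k}+Cb_n^2)M^{-3/2}$ for constants $c,C>0$.
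\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{bias}]
We fix a coordinate and omit it from the notation. Let $\varsigma^2=\E[G(0,X_{1,1})^2]$, $\omega=\omega_{n,k}$, and $\tau=(\bar v_n-\omega\zeta_k^2)^{1/2}$. Note that $\zeta_k$ is independent of $(\cF_{k-1},\tau)$. By \eqref{burk},
\[
\|M\tau^2-\varsigma^2\|_{2p}\ls\omega+\Bigl(\sum\nolimits_l\omega_{n,l}^2\Bigr)^{1/2}\ls\sqrt{b_n}.
\]
If $\varsigma>0$, the event $\Gamma=\{\varsigma^2/2\le M\tau^2\le2\varsigma^2\}$ therefore satisfies
\begin{equation}\label{Gamma}
\P(\Gamma^c)\ls b_n^p\qquad\text{for every }p .
\end{equation}

\emph{Proof of (i).} If $\varsigma=0$, then $\zeta_k=0$, so assume $\varsigma>0$. Let $H(v)=1/(\eps+\sqrt v)$ and, for fixed $\tau$, let
\[
\varphi(x)=x\bigl(H(\tau^2+\omega x^2)-H(\tau^2)\bigr).
\]
Since $\E\zeta_k=0$, we have $\E[\bar P_n\zeta_k|\cF_{k-1},\tau]=\E[\varphi(\zeta_k)|\tau]$. The function $\varphi$ is odd and $C^1$, with
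\[
|\varphi'(x)|\le2\eps^{-2}\omega x^2(\tau^2+\omega x^2)^{-1/2}\ls\min\{|x|,\ \omega x^2/\tau\}.
\]
Lemma~\ref{odd}, with $m=2$ on $\Gamma$ and $m=1$ on $\Gamma^c$, gives
\begin{equation}\label{phi}
|\E[\varphi(\zeta_k)|\tau]|\ls(\omega\one_\Gamma+\one_{\Gamma^c})M^{-3/2}.
\end{equation}
Together with \eqref{Gamma} this proves (i).

\emph{Proof of (iii).} On $\Gamma$ write $\varphi(x)=\omega H'(\tau^2)x^3+\varphi_2(x)$. Since $|H''(v)|\ls v^{-3/2}$, we have $|\varphi_2'(x)|\ls\omega^2x^4\tau^{-3}$. Lemma~\ref{odd} with $m=4$ gives $|\E[\varphi_2(\zeta_k)|\tau]|\ls\omega^2M^{-3/2}$. Moreover, $H'(\tau^2)\le-c\sqrt M$ on $\Gamma$, and $\E\zeta_k^3=M^{-2}\E[G(0,X_{1,1})^3]$. Using \eqref{phi} on $\Gamma^c$ and \eqref{Gamma} with $p=2$, we obtain (iii).

\emph{Proof of (ii).} Define $A,B\ge0$ by $A^2=\sum_{l<k}\omega_{n,l}g_l^2$ and $B^2=\sum_{l=k}^n\omega_{n,l}g_l^2$. Define $\bar A,\bar B$ in the same way from $(\zeta_l)$. Let $F(A,B)=H(A^2+B^2)-H(A^2)$. The variables $A$ and $\bar A$ are $\cF_{k-1}$-measurable, while $\xi_k$ and $\zeta_k$ are conditionally centered. So it suffices to bound the $L^p$-norm of
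\begin{equation}\label{three}
\begin{split}
F(A,B)\xi_k-F(\bar A,\bar B)\zeta_k={}&F(A,B)(\xi_k-\zeta_k)+\bigl(F(A,B)-F(A,\bar B)\bigr)\zeta_k\\
&+\bigl(F(A,\bar B)-F(\bar A,\bar B)\bigr)\zeta_k .
\end{split}
\end{equation}
Put $\varpi=\sqrt{(j+1)b_n}$. Theorem~\ref{apriori}(i) gives $B\ls\varpi$. By \eqref{hyp} and \eqref{burk}, $\|\xi_k-\zeta_k\|_p\ls M^{-1/2}x_{k-1}$ and $\|\zeta_k\|_{3p}\ls M^{-1/2}$. Since $|g_l-\zeta_l|\le L|\Theta_{l-1}|$, the triangle inequalities in $\ell^2$ and in $L^{3p/2}$ give
\[
\|B-\bar B\|_{3p}\le L\varpi\max_{k\le l\le n}x_{l-1},\qquad\|A-\bar A\|_{3p}\le L\Bigl(\sum\nolimits_l\omega_{n,l}x_{l-1}^2\Bigr)^{1/2}.
\]
We have $F(A,0)=0$, and $F$ is $\eps^{-2}$-Lipschitz in $B$. Hence the first two terms in \eqref{three} obey the bound in (ii).

The third term vanishes if $\bar B=0$, and in particular if $\varsigma=0$. Otherwise let $r(y)=(y^2+\bar B^2)^{1/2}$. For $y\ge0$ we have $(\eps+y)/(\eps+r(y))\ge y/r(y)$, so
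\[
0\le\partial_yF(y,\bar B)=\frac1{(\eps+y)^2}-\frac{y/r(y)}{(\eps+r(y))^2}\le\frac{1-(y/r(y))^3}{\eps^2}\le\frac3{\eps^2}\,\frac{d}{dy}\bigl(y-r(y)\bigr).
\]
Integrating between $\bar A$ and $A$ gives
\[
|F(A,\bar B)-F(\bar A,\bar B)|\le\frac3{\eps^2}|A-\bar A|\,\frac{r(A)-A+r(\bar A)-\bar A}{r(A)+r(\bar A)}\le\frac6{\eps^2}|A-\bar A|\,Q,\qquad Q=\frac{\bar B}{\sqrt{\bar v_n}} .
\]
We have $Q\le1$ always, and $Q\ls\sqrt M\bar B$ on $\Gamma$. Since $\|\bar B\|_{3p}\ls\varpi M^{-1/2}$, \eqref{Gamma} yields $\|Q\|_{3p}\ls\varpi$. H\"older's inequality now bounds the third term as required.
\end{proof}

\subsection{Convergence rates for Adam by iterated improvement}

\begin{prop}\label{boot}
Let $\chi\in(0,3]$ and $\chi'=bM^{-3/2}+\chi\sqrt{b/M}$. If $\|\Theta_n\|_{3p}\ls\rho_n^\chi$ for all $n\ge0$, then $\|\Theta_n\|_p\ls\rho_n^{\chi'}$ for all $n\ge0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{boot}]
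Write $\rho_n=\rho_n^{\chi'}$ and $\Lambda=\sup_n\|\Theta_n\|_p/\rho_n$. This supremum is finite because $\chi'>0$. We decompose
\[
u_n=P_n\nabla f(\Theta_{n-1})+U_n+T_n+\Delta_n
\]
into a drift, a fluctuation, a bias, and a delay term, where
\begin{gather*}
U_n=\sum_{k=1}^nw_{n,k}U_{n,k},\qquad U_{n,k}=P_n\xi_k-\E[P_n\xi_k|\cF_{k-1}],\\
T_n=e_n+\sum_{k=1}^nw_{n,k}\E[P_n\xi_k|\cF_{k-1}],\qquad
\Delta_n=P_n\sum_{k=1}^nw_{n,k}\bigl(\nabla f(\Theta_{k-1})-\nabla f(\Theta_{n-1})\bigr).
\end{gather*}

\emph{Step 1: the bias.} We claim that
\begin{equation}\label{biasb}
\|e_n\|_p\ls\rho_n,\qquad\bigl\|\E[P_n\xi_k|\cF_{k-1}]\bigr\|_p\ls(n-k+1)\rho_{k-1}.
\end{equation}
By \eqref{basic} and Lemma~\ref{seq}(ii), $b_n\ls b+\kappa_n^2$.

Under (A) we have $e_n=0$, and we insert $x_l\ls\kappa_l+\chi$ into Lemma~\ref{bias}. By Lemma~\ref{seq}(ii), $\sqrt{b_n}$ times the square bracket in Lemma~\ref{bias}(ii) is $\ls\kappa_{k-1}+\chi\sqrt b$. Since $M^{-1/2}\kappa_{k-1}\le\rho_{k-1}$, parts (i) and (ii) of Lemma~\ref{bias} give \eqref{biasb}.

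Under (B) we have $M\ls1$, so $b_k\ls\rho_k$, and \eqref{P} bounds $e_n$. Moreover, $P_n$ is a Lipschitz function of $v_n$, uniformly in $\eps$. Hence \eqref{basic} and Theorem~\ref{apriori} give $\|P_n-P_{k-1}\|_{2p}\ls(n-k+1)b_k$. Since $\E[P_{k-1}\xi_k|\cF_{k-1}]=0$, \eqref{biasb} follows again.

In both cases Lemma~\ref{seq}(i) yields $\|T_n\|_p\ls\rho_n$.

\emph{Step 2: the delay.} By \eqref{P} and the monotonicity of $(\gamma_n)$,
\[
|\Delta_n|\le Lq^{-3}\sum_{l<n}\alpha^{n-l}\gamma_l|u_l|,\qquad\gamma_l|u_l|\le q^{-2}\sum_{k\le l}\alpha^{l-k}\gamma_k\bigl(L|\Theta_{k-1}|+|\xi_k|+|e_k|\bigr).
\]
Therefore
\[
\|\Delta_n\|_p\le Lq^{-5}\sum_{k<n}(n-k)\alpha^{n-k}\gamma_k\bigl(L\|\Theta_{k-1}\|_p+\|\xi_k\|_p+\|e_k\|_p\bigr).
\]
We have $\gamma_k(\|\xi_k\|_p+\|e_k\|_p)\ls\rho_{k-1}$ for all $k$, and $\gamma_k\|\Theta_{k-1}\|_p\ls1\ls\rho_{k-1}$ for $k\le N$. By Lemma~\ref{seq}(i) these terms contribute $\ls\rho_n$. For $k>N$ the same lemma and \eqref{slow2} give
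\[
\gamma_k\|\Theta_{k-1}\|_p\le2\eta\Lambda e^{q(n-k+1)/2}\rho_n .
\]
Since $\sum_jj\alpha^je^{q(j+1)/2}\le6q^{-2}$, the choice \eqref{choice} yields
\begin{equation}\label{rest}
\|T_n+\Delta_n\|_p\le\bigl(C+12\eta L^2q^{-7}\Lambda\bigr)\rho_n\le\bigl(C+a\sqrt{\mu/L}\,\Lambda\bigr)\rho_n .
\end{equation}

\emph{Step 3: the fluctuation.} Let $Z_N=0$ and $Z_n=(1-\gamma_n)Z_{n-1}+\gamma_nU_n$ for $n>N$. Then
\[
Z_n=\sum_{l=N+1}^n\pi_lU_l,\qquad\pi_l=\gamma_l\prod_{i=l+1}^n(1-\gamma_i).
\]
We have $\sum_l\pi_l\le1$ by telescoping, and $\pi_l\le\gamma_n$ by \eqref{slow2}. Fix a lag $j\ge0$. The variable $U_{l,l-j}$ is $\cF_l$-measurable, is centered given $\cF_{l-j-1}$, and has $L^p$-norm $\ls M^{-1/2}$. When $l$ runs through a residue class modulo $j+1$, these variables are thus martingale differences. By \eqref{burk},
\begin{equation}\label{Z}
\|Z_n\|_p\ls\sum_{j\ge0}(j+1)\alpha^j\Bigl(M^{-1}\sum\nolimits_l\pi_l^2\Bigr)^{1/2}\ls\sqrt{\gamma_n/M}\le\rho_n .
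\end{equation}

\emph{Step 4: contraction.} For $n>N$ the process $Y_n=\Theta_n+Z_n$ satisfies
\[
Y_n=Y_{n-1}-\gamma_nP_n\nabla f(Y_{n-1})+\gamma_n\bigl[P_n\bigl(\nabla f(Y_{n-1})-\nabla f(\Theta_{n-1})\bigr)-Z_{n-1}-T_n-\Delta_n\bigr].
\]
By \eqref{rest} and \eqref{Z}, the square bracket has $L^p$-norm at most $(C+a\sqrt{\mu/L}\,\Lambda)\rho_n$. Since $L\gamma_nq^{-2}\le1$, \eqref{P} and \eqref{sc} give, for every $y\in\R^d$,
\[
f\bigl(y-\gamma_nP_n\nabla f(y)\bigr)\le f(y)-\tfrac12\gamma_n\lambda|\nabla f(y)|^2\le(1-8a\gamma_n)f(y).
\]
By \eqref{sc} the function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. Also $\rho_{n-1}\le e^{a\gamma_n}\rho_n$ and $(1-4a\gamma_n)e^{a\gamma_n}\le1-2a\gamma_n$. Hence $z_n=\|\sqrt{f(Y_n)}\|_p/\rho_n$ satisfies
\[
z_n\le(1-2a\gamma_n)z_{n-1}+\gamma_n\bigl(C+a\sqrt{\mu/2}\,\Lambda\bigr).
\]
As $z_N\ls1$, induction gives $z_n\le C'+\frac12\sqrt{\mu/2}\,\Lambda$ for all $n\ge N$. Now $|\Theta_n|\le\sqrt{2f(Y_n)/\mu}+|Z_n|$ for $n\ge N$, and $\|\Theta_n\|_p\ls\rho_n$ for $n\le N$. Therefore $\Lambda\le C''+\Lambda/2$, that is, $\Lambda\ls1$.
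\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
It suffices to treat $p\ge2$. Theorem~\ref{apriori} gives $\|\Theta_n\|_{27p}\ls1\le\rho_n^1$. We apply Proposition~\ref{boot} three times. This bounds the norms of order $9p$, $3p$, and $p$ by multiples of $\rho_n^{\chi_1}$, $\rho_n^{\chi_2}$, and $\rho_n^{\chi_3}$, where
\[
\chi_1\le2\sqrt{b/M},\qquad\chi_2\le3b/M,\qquad\chi_3\le4bM^{-3/2}.
\]
The last of these bounds is \eqref{new}.
\end{proof}

We next specialize Theorem~\ref{main} to smooth losses, as considered in \cite{DDJ}.

\begin{cor}\label{cor:smooth}
Let the i.i.d.\ data take values in a compact convex set $U\subseteq\R^k$, let $r\in[0,1)$, and let $\mathbb L\in C^2(\R^d\times\R^k,\R)$. Assume that $\nabla_\theta^2\mathbb L$ and $(1+|\theta|)^{-r}\nabla_x\nabla_\theta\mathbb L$ are bounded on $\R^d\times U$, and that $f=\E\mathbb L(\cdot,X_{1,1})$ is strongly convex with minimizer $\vartheta$. Let $\eps,p>0$, $q\in(0,1)$, $\Theta_0\in\R^d$, and let $(\gamma_n)\subseteq(0,\infty)$ be non-increasing with $\gamma_n+\gamma_n^{-2}(\gamma_n-\gamma_{n+1})\to0$. Then there exists $c$ such that Adam with $G=\nabla_\theta\mathbb L$ satisfies, for all $M,n\in\N$, $\beta_1\in[0,1-q]$, $\beta_2\in[0,1)$,
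\[
\|\Theta_n-\vartheta\|_p\le c\bigl((1-\beta_2)M^{-3/2}+\sqrt{\gamma_n/M}+\gamma_n\bigr).
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Since $U$ is convex and bounded, $|G(\theta,x)-G(\theta,x')|\le C(1+|\theta|)^r$ for $x,x'\in U$. As $r<1$, \eqref{hyp} holds for some $\sigma$. We apply case (A) of Theorem~\ref{main}, with a sufficiently small $q$ and with $\nu_n$ equal to the left-hand side of \eqref{steps}. Finally, $\log(\gamma_{n-1}/\gamma_n)=o(\gamma_n)$ implies $\log(\gamma_1/\gamma_n)\le C+at_n$, so $e^{-at_n}=O(\gamma_n)$.
\end{proof}

The condition $\beta_1^2+q\le\beta_2<1$ forces $\beta_1\le1-q/2$. Hence Corollary~\ref{cor:smooth} implies \cite[Theorem 1.1]{DDJ}, with $c_\beta$ independent of $\beta$.

\section{Lower bounds for Adam for quadratic example SOPs}\label{s4}

This section contains two examples. The first shows that the rates in \eqref{new} are attained. The second shows that Corollary~\ref{cor:smooth} fails for $r=1$, so that $\delta$ in \eqref{hyp} cannot be arbitrary.

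\subsection{Optimality of the convergence rates}

\begin{theorem}\label{lower}
Let $d=1$ and $q\in(0,1/2]$, let the i.i.d.\ data be real and bounded with $\E X_{1,1}=0\ne\E X_{1,1}^3$, and let $G(\theta,x)=\theta+x$, so that $\vartheta=0$. Then there exists $c\in(0,1)$ such that for all $M\in\N$, $\beta_1\in[0,1-q]$, $\beta_2\in[1-c,1)$, $\eps\in[q,1/q]$, $\Theta_0\in[-1/q,1/q]$, and all constant learning rates $\gamma\in(0,c]$,
\[
c\rho\le\limsup_{n\to\infty}\|\Theta_n\|_2\le c^{-1}\rho,\qquad\text{where }\ \rho=(1-\beta_2)M^{-3/2}+\sqrt{\gamma/M}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{lower}]
By reflection we may assume $\E X_{1,1}^3>0$. We use case (A) with $\nu_n=0$ and $\gamma\le\eta$. The iterates are bounded, and Theorem~\ref{main} gives $\limsup_n\|\Theta_n\|_6\ls\rho\ls M^{-1/2}$. This includes the upper bound. Let $x=\limsup_n\|\Theta_n\|_2$. Here $\xi_k=\zeta_k$, so
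\[
u_n=\sum\nolimits_kw_{n,k}P_n(\Theta_{k-1}+\zeta_k).
\]
Below we take $\limsup_n$ for each fixed lag $j=n-k$ and then sum over $j$. This is allowed because all terms are bounded and $w_{n,n-j}\le\alpha^j$. Note that $b_n\to b$ and $w_{n,n}\ge q$.

\emph{First moments.} Since $\E\Theta_n$ is bounded, $\limsup_n\E u_n\ge0$. Lemma~\ref{bias}(ii) and (iii) give
\[
0\le Cx+C\sqrt b\,\rho+(-c'b+Cb^2)M^{-3/2}
\]
with $c'>0$. Hence
\begin{equation}\label{l1}
bM^{-3/2}\ls x+\sqrt b\,\rho .
\end{equation}

\emph{Second moments.} We have $\E\Theta_n^2-\E\Theta_{n-1}^2=\gamma^2\E u_n^2-2\gamma\E[\Theta_{n-1}u_n]$ and $\E u_n^2\ge\lambda^2q^2\E\zeta_n^2$. Since $\E\Theta_n^2$ is bounded, it follows that $\gamma/M\ls\limsup_n\E[\Theta_{n-1}u_n]$. For $k=n-j$ we write
\[
\Theta_{n-1}P_n(\Theta_{k-1}+\zeta_k)=\Theta_{n-1}P_n\Theta_{k-1}+\Theta_{k-1}P_n\zeta_k-\gamma\sum_{l=k}^{n-1}P_lP_nm_l\zeta_k .
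\]
By \eqref{P} and Lemma~\ref{bias}(i),(ii), the first two terms have expectation $\ls(j+1)x\rho$ in the limit.

For the last term, \eqref{basic} and the boundedness of the gradients give $|P_lP_n-P_{k-1}^2|\ls\sqrt{(j+1)b_k}$. Also $\limsup_l\|m_l\|_2\ls M^{-1/2}$. Next, $m_l=\sum_iw_{l,i}(\zeta_i+\Theta_{i-1})$, and $\E[P_{k-1}^2\zeta_k\zeta_i]$ is zero for $i\ne k$ and non-negative for $i=k$. In the limit, the last term therefore has expectation at most
\[
C\gamma j\bigl(\sqrt{(j+1)b}\,M^{-1}+xM^{-1/2}\bigr)\ls(j+1)^2\bigl(\sqrt b\,\rho^2+x\rho\bigr).
\]
Summing over $j$ gives $\gamma/M\ls x\rho+\sqrt b\,\rho^2$. Combining this with \eqref{l1}, we obtain
\[
\rho^2\le2\rho\,bM^{-3/2}+2\gamma/M\ls x\rho+\sqrt b\,\rho^2 .
\]
For small $b$ this yields $\rho\ls x$.
\end{proof}

\subsection{Divergence of Adam at the critical growth exponent}

Let $x_1=(3,-1,-1)$, $x_2=(-1,3,-1)$, and $x_3=(-1,-1,3)$. Let the data be uniformly distributed on these three points, and let
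\[
\mathbb L(\theta,x)=\tfrac12|\theta|^2+\langle x,\theta\rangle^2\qquad(\theta,x\in\R^3).
\]
Every sample loss is strongly convex. With $U$ the convex hull of the three points, this SOP satisfies the hypotheses of Corollary~\ref{cor:smooth} and of \cite[Theorem 1.1]{DDJ}, except that $r=1$. We write $\mathbf e=(1,1,1)$.

\begin{theorem}\label{diverge}
There exists $\beta_*>0$ with the following property. For every $\eps\ge0$ and every non-increasing $(\gamma_n)\subseteq(0,\infty)$ with $t_n\to\infty$ there exists $z_0>0$ such that Adam with $G=\nabla_\theta\mathbb L$, $M=1$, $\Theta_0=z_0\mathbf e$, and any $\beta_1,\beta_2\in[0,\beta_*]$ satisfies
\[
\P\bigl(|\Theta_n|\ge t_n/4\text{ for all }n\bigr)\ge1/2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{diverge}]
Let $z_n=z_0+t_n/3$, and let $s_n\in\{-1,1\}^3$ be the sign vector of $X_{n,1}$. Then $\E s_n=-\mathbf e/3$. Since $\sum_n\gamma_n^2/t_n^2<\infty$, Kolmogorov's strong law shows that $W_n=\sum_{k\le n}\gamma_k(s_k+\mathbf e/3)$ is almost surely $o(t_n)$. For large $z_0$ the event $\{|W_n|_\infty\le z_n/124\text{ for all }n\}$ thus has probability at least $1/2$. On this event we prove by induction that
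\begin{equation}\label{cone}
|\Theta_n-z_n\mathbf e|_\infty\le z_n/62,
\end{equation}
which implies the claim.

Assume \eqref{cone} up to time $n-1$. The linear map $G(\cdot,x_i)$ has norm at most $31$ with respect to $|\cdot|_\infty$. The vector $G(\mathbf e,x_i)=\mathbf e+2x_i$ has entry $7$ in position $i$ and entries $-1$ elsewhere. For $k\le n$ the vector $g_k$ therefore has sign vector $s_k$, and $z_{k-1}/2\le|g_{k,i}|\le8z_{k-1}$. In particular, $|g_{l,i}|\le16|g_{k,i}|$ for $l\le k$. Since $w_{k,k}\ge1-\beta_1$ and $\omega_{k,k}\ge1-\beta_2$, we get
\[
|m_{k,i}-g_{k,i}|\le17\beta_1|g_{k,i}|,\qquad|v_{k,i}-g_{k,i}^2|\le256\beta_2g_{k,i}^2,\qquad\eps\le(2\eps/z_0)|g_{k,i}| .
\]
If $\beta_*$ and $\eps/z_0$ are below a suitable absolute constant, it follows that $|u_k-s_k|_\infty\le1/372$. Hence
\[
|\Theta_n-z_n\mathbf e|_\infty=\Bigl|W_n+\sum_{k\le n}\gamma_k(u_k-s_k)\Bigr|_\infty\le\frac{z_n}{124}+\frac{t_n}{372}\le\frac{z_n}{62}.\qedhere
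\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BT} H.~H. Bauschke and T.~T. Tung. On a result by Meshulam. arXiv:2506.22553 (2025).
\bibitem{BL} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.} 26 (1970), 229--235.
\bibitem{Burk} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1 (1973), 19--42.
\bibitem{Def} A. D\'efossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. \emph{Trans. Mach. Learn. Res.} (2022).
\bibitem{DDJ} S. Dereich, T. Do, and A. Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899 (2026).
\bibitem{DDJW} S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675 (2025).
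\bibitem{DJ24} S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078 (2024).
\bibitem{DJ26} S. Dereich and A. Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382 (2026).
\bibitem{Harks} T. Harks. A robust perceptron cycling theorem and applications. arXiv:2609.18342 (2026).
\bibitem{KB} D.~P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980 (2014).
\bibitem{KY} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{Mesh} R. Meshulam. On products of projections. \emph{Discrete Math.} 154 (1996), 307--310.
\bibitem{Reddi} S.~J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR} (2018).
\bibitem{Stein} C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2 (1972), 583--602.
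\bibitem{Zhang} Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. \emph{NeurIPS} (2022).
\end{thebibliography}

\end{document}
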